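# Dimension-Free Rates for Monotone and Convex Production Sets With Nested Separability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of a freely disposable production set with a fixed number $D$ of inputs and outputs. The set is built by nesting additive indices along a tree, with each variable entering once. The tree, the components and the links are unknown, and none is assumed smooth. The data have a density bounded above and away from zero on the set, up to $n_0$ of the $n$ observations are arbitrary outliers, and the loss is the volume of the symmetric difference. Up to logarithms, the minimax risk is $n^{-1/2}+n_0/n$ for every $D\ge2$, and it is $n^{-2/3}+n_0/n$ if the set is convex. If nonadditive nests relating at most $k\ge3$ quantities are admitted, the first terms become exactly of order $n^{-1/k}$ and $n^{-2/(k+1)}$. Letting each variable enter four additive nests restores the full curse of dimensionality. We also obtain the corresponding rates for conditional quantile functions. The estimators search finite nets and are not claimed to be computationally efficient.

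**KEYWORDS:** Metric entropy; Minimax rate; Robust estimation; Separability

## 1. Introduction

Nonparametric frontier analysis tries to recover a production set $\Psi$ from points inside it, using economic axioms in place of a functional form. With $D$ inputs and outputs, the best possible error in volume is of order $n^{-1/D}$ under free disposability and $n^{-2/(D+1)}$ when convexity is added (Korostelev, Simar, and Tsybakov 1995a, 1995b; Mammen and Tsybakov 1995). These are the rates of the free disposal hull (FDH) and of data envelopment analysis (DEA). They are slow in the dimensions met in applications.

Wang, Xue, and Yang (2020) and Fang et al. (2020) avoid this problem through additivity, following Stone (1985). Fang et al. obtain a shape-constrained quantile estimator whose uniform rate does not depend on $D$. They need a single output, a boundary that is additive in either levels or logarithms, smooth components, and an efficiency quantile that does not vary with the inputs. Production theory supplies none of these conditions. It does supply *separability*, the grouping of variables into indices, which is unaffected by monotone changes of scale (Leontief 1947; Gorman 1968).

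This article shows that separability and the classical shape constraints are enough. We allow several outputs, nested indices and unknown monotone links. For fixed $D$, volume loss, and a sampling density bounded above and below on $\Psi$, we prove the following.

1. If all nests are additive and each variable enters once, the minimax rates are $n^{-1/2}$ and, under convexity, $n^{-2/3}$, up to logarithms. These are the FDH and DEA rates for one input and one output.
2. If the largest nonadditive nest relates $k\ge3$ quantities, the minimax rates are exactly the FDH and DEA rates in dimension $k$.
3. One estimator attains all these rates without knowing the tree, $k$, or whether $\Psi$ is convex. An unknown number $n_0$ of outliers adds a term of order $n_0/n$, which is unavoidable.
4. If each variable may enter four additive nests, the rates are again those of dimension $D$.

Earlier dimension-free results with unknown links or nested structure rest on smoothness bounds for the individual functions (Horowitz and Mammen 2007; Schmidt-Hieber 2020). In that setting, reusing a variable is harmless. Work that relies on shape constraints treats additive models with a known link (Chen and Samworth 2016; Han and Wellner 2018; see Guntuboyina and Sen 2018), or an unknown link applied to a linear index (Balabdaoui, Durot, and Jankowski 2019). To our knowledge, rates under shape constraints alone were not known even for one additive index with an unknown link.

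The main difficulty is the rate $n^{-2/3}$. Convexity of $\{z:\sum_j\phi_j(z_j)\le0\}$ does not make the $\phi_j$ convex, as the Cobb–Douglas model shows. It also gives no uniform bound on their slopes or curvature. The structure theorem of Debreu and Koopmans (1982) needs all sublevel sets to be convex, whereas we have only one. Our proof therefore does not approximate the components. It shows that a sparse collection of short planar sections of the boundary, together with some order comparisons, determines the boundary to second order on average. A symmetrization argument then splits a tree into its nodes.

Section 2 introduces the model. Section 3 defines the estimator and states the main theorems. Section 4 treats quantile boundaries, and Section 5 concludes. Lemmas and proofs are in the Appendix.

## 2. Separable Boundary Model

Scale all variables to $[0,1]$ and replace each input $x$ by $1-x$. A production plan is then a point $z\in[0,1]^D$, with $D\ge2$. Free disposability means that $\Psi$ is a *lower set*: if $z\in\Psi$ and $0\le z'\le z$, then $z'\in\Psi$. We write $|S|$ for the volume of $S$ and measure distance by $|S\triangle S'|$. With one output, this is the $L_1$ distance between boundaries.

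Consider a rooted tree whose leaves are the $D$ coordinates, each appearing once, and whose internal nodes have at least two children. Leaf $j$ has index $z_j$. An internal node whose children have indices $u_1,\dots,u_r$ has index $H(u_1,\dots,u_r)$. Its aggregator $H:\mathbb R^r\to\mathbb R$ is nondecreasing and lower semicontinuous. The technology is the closed lower set

$$\Psi=\{z\in[0,1]^D:\ \text{the index of the root is at most }0\}.\tag{1}$$

A node is *additive* if

$$H(u_1,\dots,u_r)=\phi_1(u_1)+\dots+\phi_r(u_r).\tag{2}$$

A monotone link applied to a node is absorbed into the aggregator of its parent. The *degree* of a node is its number of neighbors, including its parent.

For $2\le k\le D$, let $\mathcal T_{k,1}$ be the closure, in the distance above, of the sets (1) whose nonadditive nodes all have degree at most $k$. Let $\mathcal T_{k,2}$ be the closure of the convex sets of that form. Taking the closure admits aggregators that are infinite on faces of the cube, such as logarithms: evaluate them at $\epsilon+(1-2\epsilon)z$ and let $\epsilon\to0$.

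The class $\mathcal T_{2,1}$ contains every technology

$$y\le\Lambda\{g_1(x_1)+\dots+g_d(x_d)\}$$

with nondecreasing $\Lambda,g_1,\dots,g_d$. This covers the monotone versions of both models of Fang et al. (2020), which lie in $\mathcal T_{2,2}$ when the boundary is concave. The class $\mathcal T_{2,1}$ also contains nested CES technologies (Sato 1967), their Leontief limits, and their versions with several outputs. Binary trees with completely unrestricted monotone aggregators have $k=3$. The case $k=D$ gives the unrestricted FDH and DEA models.

## 3. Methodology and Theory

### 3.1. Methodology

For each $k$, each $s\in\{1,2\}$ and each integer $a\ge1$, fix a smallest $2^{-a}$-net $\mathcal N_{k,s,a}$ of $\mathcal T_{k,s}$. Let $\mathcal S$ be the union of these nets. For $S\in\mathcal S$ put

$$\pi(S)=\min\{\log\#\mathcal N_{k,s,a}+a+\log(2D):\ S\in\mathcal N_{k,s,a}\}.$$

Then $\sum_Se^{-\pi(S)}\le1$. Let $N(S)$ be the number of observations outside $S$. For a constant $\kappa>0$, define

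$$\widehat\Psi=\arg\min_{S\in\mathcal S}\ \{N(S)+\kappa n|S|+\pi(S)\}.\tag{3}$$

This is the excess mass criterion of Hartigan (1987) with a complexity penalty in the style of Barron and Cover (1991). Excluding an observation costs one unit however remote it is, which limits the effect of outliers.

### 3.2. Asymptotic Properties

We use the following assumptions.

**A1** $\Psi\in\mathcal T_{k,s}$ for some $k\in\{2,\dots,D\}$ and $s\in\{1,2\}$.

**A2** $Z_1,\dots,Z_n$ are independent, with a common density that vanishes outside $\Psi$ and lies in $[c_1,c_2]\subset(0,\infty)$ on $\Psi$.

**A3** The observed sample differs from $Z_1,\dots,Z_n$ in at most $n_0\le n$ points. The replacements may depend on the whole sample.

Assumption A2 allows the distribution of efficiency to depend on the inputs. It holds under the sampling conditions of Fang et al. (2020) when the boundary is bounded away from zero.

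Let $\mathcal H_{k,s}(\varepsilon)$ be the logarithm of the size of a smallest $\varepsilon$-net of $\mathcal T_{k,s}$. Set

$$\gamma=\begin{cases}0,&k\ge3,\\ 1,&k=2,\ s=1,\\ 13/2,&k=2,\ s=2.\end{cases}$$

**Theorem 1.** There is a constant $C$, depending only on $D$, such that for $0<\varepsilon\le1/2$,

$$\mathcal H_{k,s}(\varepsilon)\le C\varepsilon^{-(k-1)/s}\{\log(1/\varepsilon)\}^{\gamma}.$$

In particular, convex sets with nested additive structure have the entropy of planar convex sets, up to logarithms.

**Theorem 2.** Suppose A1–A3 hold, $n\ge3$ and $\kappa\le c_1/4$. Then

$$E|\widehat\Psi\triangle\Psi|\le C\left\{\left(\frac{(\log n)^\gamma}{n}\right)^{s/(s+k-1)}+\frac{n_0}{n}\right\},\tag{4}$$

where $C$ depends only on $D,c_2,\kappa$. Conversely, if $c_1\le1$ and $c_2\ge4$, every estimator has maximal risk under A1–A3 of at least

$$c\,\{n^{-s/(s+k-1)}+n_0/n\},$$

where $c>0$ depends only on $D$.

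The proof also covers misspecification. If A1 fails, (4) holds after adding a constant multiple of the distance from $\Psi$ to $\mathcal T_{k,s}$.

Fang et al. (2020) use the uniform norm, so their rates are not directly comparable with (4). In our classes an integrated loss cannot be replaced by the Hausdorff distance. Indeed, the cube and the set $\{\sum_jz_j\le D-n^{-1/D}\}$ both belong to $\mathcal T_{2,2}$, and uniform samples of size $n$ cannot reliably distinguish them.

The next result shows that the restriction on reusing variables cannot be dropped. Let $\mathcal R_1$ consist of the sets (1) in which every node is additive but each coordinate may label up to four leaves. Let $\mathcal R_2$ consist of its convex members.

**Theorem 3.** Suppose A2 holds with $c_1\le1$ and $c_2\ge4$, and $n_0=0$. For $s=1,2$, the minimax risk over $\mathcal R_s$ is of exact order $n^{-s/(s+D-1)}$.

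## 4. Quantile Boundary Model

Assumption A2 fails if output is measured with noise, or if the density vanishes at the boundary. One can then estimate a conditional quantile, as in the first step of Fang et al. (2020). Suppose there is one output, and fix $\tau\in(0,1)$. Let $Q:[0,1]^{D-1}\to[0,1]$ be the conditional $\tau$-quantile of $Y$ given $X$. We replace A1 and A2 by the following.

**A1\*** After reflection of the inputs, the region under the graph of $Q$ belongs to $\mathcal T_{k,s}$.

**A2\*** The pairs $Z_i=(X_i,Y_i)$ are independent and identically distributed. The density of $X$ lies in $[c_1,c_2]$, and for all $x$ and all $y\in[0,1]$,

$$c_1|y-Q(x)|\le|P(Y\le y\mid X=x)-\tau|\le c_2|y-Q(x)|.$$

Here $k$ and $s$ are taken as known. Put $\varepsilon_n=\{(\log n)^\gamma/n\}^{s/(2s+k-1)}$. Take a smallest $\varepsilon_n$-net of $\mathcal T_{k,s}$, and let $\mathcal F$ consist of the functions giving the lengths of the vertical sections of its members. Following the minimum distance idea of Yatracos (1989), define

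$$M_n(f,f')=\frac1n\sum_{i=1}^n\big[1\{Y_i\le f(X_i)\}-\tau\big]\operatorname{sgn}\{f(X_i)-f'(X_i)\},$$

computed from the observed sample, and

$$\widehat Q=\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}M_n(f,f').$$

**Theorem 4.** Under A1\*, A2\* and A3, for $n\ge3$,

$$E\|\widehat Q-Q\|_1\le C(\varepsilon_n+n_0/n),$$

where $C$ depends only on $D,c_1,c_2$. If $c_2\ge1$ and $c_1$ is small enough in terms of $\tau$, every estimator has maximal risk at least $c\{n^{-s/(2s+k-1)}+n_0/n\}$.

Thus a monotone concave quantile function with nested additive structure can be estimated in $L_1$ at the univariate rate $n^{-2/5}$, up to logarithms.

## 5. Conclusion

For fixed $D$ and integrated loss, the polynomial rate of estimation of a tree-separable technology is set by its largest nonadditive nest. Known links and smooth components are not needed. Three questions are left open: whether the logarithms for $k=2$ are necessary, how the constants grow with $D$, and whether these rates can be attained in polynomial time.

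## Appendix: Lemmas and Proofs

In Sections A.1–A.3, constants depend only on $D$. We bound entropy by partitioning a class into parts of small diameter. Such bounds pass to the closure, so it suffices to treat sets of the form (1). The empty set forms a part of its own.

We use two standard facts.

* **(F1)** Any $N$ linear forms on $\mathbb R^K$ have at most $(2N+1)^K$ sign vectors in $\{-,0,+\}^N$.
* **(F2)** For $r\ge2$, the $\varepsilon$-entropy in volume distance is $O(\varepsilon^{-(r-1)})$ for lower sets in $[0,1]^r$, and $O(\varepsilon^{-(r-1)/2})$ for convex subsets of $[0,1]^r$ (Bronshtein 1976; Dudley 1999, chap. 8).

### A.1. One Additive Node

Let $\Psi=\{\sum_j\phi_j(z_j)\le0\}$ be nonempty. Redefine $\phi_j$ to equal $\phi_j(0)$ on $(-\infty,0)$ and a sufficiently large constant on $(1,\infty)$. The same inequality then describes $\Psi-\mathbb R_+^D$. In Sections A.1 and A.2 we denote this extension by $\Psi$ too, and take volumes within the unit cube. The extension preserves convexity.

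Define

$$F(z)=\inf\{t:z-t\mathbf1\in\Psi\}.$$

Up to sign, this is a directional distance function (Chambers, Chung, and Färe 1998). It is finite and nondecreasing, $\Psi=\{F\le0\}$, and $F(z+t\mathbf1)=F(z)+t$. Hence $F$ is 1-Lipschitz in the maximum norm. If $\Psi$ is convex, so is $F$, and its subgradients have nonnegative entries that sum to one.

Let $m$ be a large integer and $h=1/m$. The *grid* is $h\mathbb Z^D$. Objects attached to a second set $\Psi'$ carry primes.

**Lemma 1.** There are at most $\exp(Cm\log m)$ possible intersections of $\Psi$ with the grid. If $\Psi$ and $\Psi'$ have the same intersection, then $|F-F'|\le h$ and $|\Psi\triangle\Psi'|\le Ch$.

*Proof.* The intersection is determined by the signs of $(m+1)^D$ linear forms in the $D(m+1)$ numbers $\phi_j(ih)$, $0\le i\le m$. So (F1) gives the count.

Rounding $z\in\Psi$ down to the grid shows that $z-h\mathbf1\in\Psi'$, and the same holds with the sets exchanged. Thus $|F-F'|\le h$, and $\Psi\triangle\Psi'\subset\{|F|\le h\}$. The last set meets each line parallel to $\mathbf1$ in a segment of length $2h\sqrt D$. ∎

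### A.2. One Additive Node Under Convexity

We now assume convexity and improve the accuracy from $h$ to nearly $h^2$. We attach to $\Psi$ a code with few possible values, and show that sets with the same code are close. Put

$$L=2\lceil\log_2(9Dm)\rceil,\qquad R=100L,$$

and let $\Theta$ be the set of integer powers of $1+1/L$ lying in $[h,1]$.

**Sections.** Choose a vertical coordinate $l$ and write $z=(x,y)$ with $y=z_l$. Set

$$g(x)=\sup\{y:(x,y)\in\Psi\},\qquad q(x)=g(0)-g(x),$$

where $\sup\emptyset=-\infty$. The function $q:\mathbb R^{D-1}\to[0,\infty]$ is convex and nondecreasing, and $q(0)=0$. Moreover $q(x)=G(\sum_{j\ne l}\phi_j(x_j))$, where

$$G(u)=g(0)-\sup\{y:\phi_l(y)+u\le0\}$$

is nondecreasing with values in $[-\infty,\infty]$. A *base point* is an element of $\{0,h,\dots,1\}^{D-1}$.

A *type* is a quadruple $(l,j,\theta,\rho)$ with $j\ne l$, $\theta\in\Theta$, and $\rho$ a power of 2 in $[h,1]$. There are $O(L^3)$ types. For a given type and a base point $x$, define

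$$f_0(u)=m\sup\{\xi:\phi_j(\xi)\le u\},\qquad f_1(u)=mG(u)/\theta,$$

$$t(x)=\sum_{a\ne j,l}\phi_a(x_a),\qquad T_x(\xi)=f_1(\phi_j(\xi h)+t(x)).$$

The functions $f_0,f_1$ are nondecreasing. The function $T_x$ is a rescaled section of $q$ through $x$ in direction $j$, so it is convex. If $f_0(u)$ is finite and $T_x$ is finite near it, then

$$f_1(u+t(x))=T_x(f_0(u)).\tag{5}$$

Indeed, $\xi_1<f_0(u)<\xi_2$ implies $\phi_j(\xi_1h)\le u<\phi_j(\xi_2h)$. The left side of (5) therefore lies between $T_x(\xi_1)$ and $T_x(\xi_2)$, and $T_x$ is continuous at $f_0(u)$.

**The graph of a type.** Form a bipartite multigraph with left vertices $0,\dots,m$ and right vertices $0,\dots,7Dm-1$. An edge between the left vertex $i$ and the right vertex $v$ is a triple $(x,v,B)$ satisfying three conditions:

* $x$ is a base point, $mx_j=i$, and $v=\lfloor T_x(i)\rfloor$.
* $B$ is an affine function with slope in $[1,1+1/L]$, and both its slope and $B(i)$ are multiples of $h^2$.
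* $|T_x-B|\le\rho$ on $[i-R,i+R]$.

Only $m^{O(1)}$ triples can ever occur. An edge crossed from left to right has shift $t(x)$ and map $B$. Crossed from right to left, it has shift $-t(x)$ and map $B^{-1}$. For a walk $P$, let $t(P)$ be the sum of its shifts and $B_P$ the composition of its maps. If $P$ has length at most $L$, the slope of $B_P$ lies in $[e^{-1},e]$.

**Lemma 2.** Let $P$ be a walk of length at most $L$ from a left vertex $i$ to a vertex $v$. Let $f=f_0$ if $v$ is on the left, and $f=f_1$ otherwise. If $|f_0(u)-i|\le\lambda\le33L$, then

$$|f(u+t(P))-v|\le e(\lambda+3L),\qquad |f(u+t(P))-B_P(f_0(u))|\le eL\rho.$$

Also, $f_0(\phi_j(ih))=i$ whenever the left vertex $i$ has an edge.

*Proof.* First consider a single edge $(x,v,B)$ at $i$, and note that $|B(i)-v|\le2$. If $|f_0(u)-i|\le\lambda<R$, then (5) gives

$$|f_1(u+t(x))-B(f_0(u))|\le\rho,\qquad |f_1(u+t(x))-v|\le(1+1/L)\lambda+3.$$

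For the reverse crossing, suppose $|f_1(u)-v|\le\lambda\le R-4$. If $f_0(u-t(x))\ge i+R$, monotonicity gives $f_1(u)\ge B(i+R)-\rho\ge v+R-3$, which is impossible. The case $f_0(u-t(x))\le i-R$ is excluded in the same way. So (5) applies again, and

$$|f_0(u-t(x))-B^{-1}(f_1(u))|\le\rho,\qquad |f_0(u-t(x))-i|\le\lambda+3.$$

Now iterate along $P$. The distance to the current vertex never exceeds $e(\lambda+3L)\le36eL\le R-4$, so each step is valid. Each of the at most $L$ errors of size $\rho$ is multiplied by at most $e$.

Finally, for an edge at $i$ we have $T_x(i)>T_x(i-R)$. By convexity, $T_x(\xi)>T_x(i)$ for $\xi>i$. Hence $\phi_j(\xi h)>\phi_j(ih)$ for $\xi>i$, which gives the last claim. ∎

**Skeleton and extremal walks.** We use the greedy spanner of Althöfer et al. (1993). Go through the edges in a fixed order, and keep an edge unless its endpoints are already joined by a path of fewer than $L$ kept edges. Call the result the *skeleton*. The endpoints of every edge are joined by a skeleton path of length less than $L$, and the skeleton has no cycle of length at most $L$.

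The skeleton has at most twice as many edges as vertices. Otherwise, repeated deletion of vertices of degree at most two would leave a subgraph of minimum degree at least three. Having no cycle of length at most $L$, that subgraph would contain at least $2^{L/2}\ge9Dm$ vertices, which is too many.

For each left vertex $i$, choose a closed walk $W_i$ from $i$ with the largest shift among those of length at most $L$ in the *full* graph. The empty walk is allowed. Write $\tau_i=t(W_i)\ge0$. Reversing a walk changes the sign of its shift, so every such closed walk has shift in $[-\tau_i,\tau_i]$.

**The code.** The code of $\Psi$ records the following.

(a) Its intersection with the grid and, for each $l$, the integer $\lfloor m^2g(0)\rfloor$.

(b) The integers $\min\{\lfloor mq(x)/\theta\rfloor,7Dm\}$, for all $l$, all $\theta\in\Theta$ and all base points $x$.

(c) For each type, the skeleton and the walks $W_i$, as lists of triples.

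(d) For each type, the signs of the $\tau_i$ and of

$$t(x)-t(P)-ah^2\tau_i,\qquad a=-m^2,\dots,m^2.$$

In (d), $x$ runs over the base points and $i=mx_j$. For each right vertex that can be reached from $i$ by a skeleton path of length less than $L$, we let $P$ be the first such path in a fixed order.

**Lemma 3.** There are at most $\exp(CmL^5)$ codes.

*Proof.* Lemma 1 handles (a). For given $l,\theta,v$, the base points with $mq(x)/\theta\ge v$ are those at which $\sum_{j\ne l}\phi_j(x_j)$ exceeds some real threshold. Treat these $O(mL^2)$ thresholds as additional variables. Then (F1) leaves $\exp(CmL^3)$ possibilities for (b).

Item (c) lists $O(mL)$ triples for each of $O(L^3)$ types, giving $\exp(CmL^5)$ possibilities. Once (c) is fixed, (d) concerns $m^{O(1)}$ fixed linear forms in the numbers $\phi_j(ih)$. By (F1) it has at most $\exp(CmL)$ values. ∎

The next lemma is the central step. It uses the extremal walk as a unit against which other shifts are measured, much like a standard sequence in conjoint measurement (Luce and Tukey 1964).

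**Lemma 4.** Let $\Psi$ and $\Psi'$ have the same code. Fix $l$, a base point $x$ and $\eta\in[h,1]$. Suppose that on $x+[-Rh,Rh]^{D-1}$ each of $q,q'$ is within $\eta h$ of an affine function, and that the affine function for $q$ has all slopes in $[0,1]$. Then

$$|q(x)-q'(x)|\le CL\eta h.$$

*Proof. Step 1: small slopes.* Let $\theta_0$ be the largest slope of the affine function for $q$, attained in direction $j$. Forward differences show that a subgradient of $q$ at $x$ has entries at most $\theta_0+2\eta$. Since $q(0)=0$, convexity gives

$$q(x)\le D(\theta_0+2\eta).\tag{6}$$

If $\theta_0\le4\eta$, choose $\theta\in\Theta\cap[\eta,2\eta]$. Then $mq(x)/\theta\le6Dm$, and item (b) gives $|q(x)-q'(x)|\le\theta h\le2\eta h$.

*Step 2: choosing a type.* Now suppose $\theta_0>4\eta$. Choose $\theta\in\Theta$ with $\theta_0/\theta\in[1,1+1/L)$, and let $\rho$ be the smallest power of 2 that is at least $2\eta/\theta$. Then $\rho\in[h,1]$ and $\rho\le4\eta/\theta$. We work with the type $(l,j,\theta,\rho)$ and put $i=mx_j$.

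Each of $T_x,T'_x$ is within $\rho/2$ of an affine function on $[i-R,i+R]$. For $T_x$, rounding down the slope and the value at $i$ to multiples of $h^2$ costs at most $(R+1)h^2\le h\le\rho/2$. By (6), $T_x(i)\le3Dm$. So $x$ gives an edge $(x,v,B)$ in the graph of $\Psi$.

Let $P$ be the skeleton path from $i$ to $v$ used in (d). The edge followed by the reverse of $P$ is a closed walk of length at most $L$. Hence

$$|t(x)-t(P)|\le\tau_i.$$

Let $W=W_i$ if $t(x)\ge t(P)$, and let $W$ be its reverse otherwise. With $\Delta=t(W)$, we obtain

$$t(x)-t(P)=r\Delta,\qquad r\in[0,1].\tag{7}$$

By (c), $P$ and $W$ are also walks in the graph of $\Psi'$, with the same affine maps. By (d), equation (7) holds for $\Psi'$ with some $r'\in[0,1]$ satisfying $|r-r'|\le h^2$. If $\Delta=0$, take $r=r'=0$.

*Step 3: a formula for $T_x(i)$.* Let $A=B_W$, and let $\alpha$ be its slope. Let $w$ be the probability density on $[0,1]$ with $w(\sigma)\propto\alpha^{-\sigma}$. Put $\beta(r)=\int_{1-r}^1w$, so that $\alpha^r=1+(\alpha-1)\beta(r)$. Define

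$$A_r(\xi)=\alpha^r\xi+\beta(r)A(0)=\xi+\beta(r)\{A(\xi)-\xi\}.$$

We claim that

$$|T_x(i)-B_P(A_r(i))|\le CL\rho.\tag{8}$$

The argument uses only the walks $P$ and $W$, equation (7), and an affine function $\ell$ with $|T_x-\ell|\le\rho$ on $[i-R,i+R]$. It therefore applies to $\Psi'$ as well.

Put $u_0=\phi_j(ih)$. The path $P$ supplies an edge at $i$, so $f_0(u_0)=i$. Lemma 2, applied to $W$ and its reverse, gives $|f_0(u_0\pm\Delta)-i|\le9L$, and then $|f_0(u_0+2\Delta)-i|\le33L$. By monotonicity, $|f_0(u)-i|\le33L$ for all $u$ between $u_0-\Delta$ and $u_0+2\Delta$. Consequently, for $u$ between $u_0-\Delta$ and $u_0+\Delta$,

$$|f_0(u+\Delta)-A(f_0(u))|\le eL\rho,\tag{9}$$

$$|\ell(f_0(u))-B_P(f_0(u+r\Delta))|\le\rho+eL\rho.\tag{10}$$

For (10), use (5) and (7) to write $T_x(f_0(u))=f_1(u+r\Delta+t(P))$, and apply Lemma 2 to $P$.

Now average over one period. Set $\bar f(u)=\int_0^1f_0(u+\sigma\Delta)w(\sigma)\,d\sigma$, and let $u\in\{u_0-\Delta,u_0\}$. A change of variables gives

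$$\bar f(u+r\Delta)=\alpha^r\int_r^1f_0(u+\sigma\Delta)w(\sigma)\,d\sigma+\alpha^{r-1}\int_0^rf_0(u+\sigma\Delta+\Delta)w(\sigma)\,d\sigma.$$

Insert (9) in the second integral. Since $\alpha^{r-1}\int_0^rw=\beta(r)\le1$, we get

$$|\bar f(u+r\Delta)-A_r(\bar f(u))|\le eL\rho.$$

Averaging (10) with the same weight then yields

$$|\ell(\bar f(u))-B_P(A_r(\bar f(u)))|\le CL\rho,\qquad u\in\{u_0-\Delta,u_0\}.$$

Because $f_0$ is monotone, $i=f_0(u_0)$ lies between $\bar f(u_0-\Delta)$ and $\bar f(u_0)$. The function $\ell-B_P\circ A_r$ is affine, so the same bound holds at $i$. This proves (8).

*Step 4: comparison.* By (9), $|A(i)-i|\le12L$. Since $w\le e$, we have $|A_r(i)-A_{r'}(i)|\le CLh^2\le CL\rho$. Applying (8) to both sets gives $|T_x(i)-T'_x(i)|\le CL\rho$. Multiply by $\theta h$ and use $\rho\theta\le4\eta$. ∎

**Lemma 5.** If $\Psi$ and $\Psi'$ have the same code, then $|\Psi\triangle\Psi'|\le CL^3h^2$.

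*Proof.* Let $\mathcal Z$ be the set of grid points $z$ whose cell $z+[0,h]^D$ lies in the unit cube and meets $\Psi\triangle\Psi'$. By Lemma 1, $|F(z)|\le2h$ and $|F'(z)|\le2h$ on $\mathcal Z$. Each line parallel to $\mathbf1$ thus contains at most five points of $\mathcal Z$, and $\#\mathcal Z\le Cm^{D-1}$.

Put $R_1=4DR$ and $R_2=DR_1$. With $e_j$ the coordinate vectors, define

$$\eta_F(z)=h^{-1}\sum_{j=1}^D\{F(z+R_2he_j)-2F(z)+F(z-R_2he_j)\}\ge0.$$

If $\nu$ is a subgradient of $F$ at $z$, then

$$0\le F(z+\zeta)-F(z)-\nu\cdot\zeta\le h\,\eta_F(z)\quad\text{for }\|\zeta\|_\infty\le R_1h.\tag{11}$$

This holds because the middle expression is convex and nonnegative, and $\zeta$ lies in the convex hull of the points $\pm R_2he_j$.

Along a grid line in direction $j$, the second differences in that direction telescope to at most $R_2^2h$. So $\eta_F$ sums to at most $CL^2m^{D-1}$ over the grid points of $[0,2]^D$. Also, $\eta_F$ is invariant under shifts along $\mathbf1$. The points $z+ah\mathbf1$, with $z\in\mathcal Z$ and $0\le a<m$, lie in $[0,2]^D$ and cover each grid point at most five times. The same reasoning applies to $F'$. With $\eta=\eta_F+\eta_{F'}+h$, we conclude that

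$$\sum_{z\in\mathcal Z}\eta(z)\le CL^2m^{D-2}.\tag{12}$$

It remains to show that the cell at $z\in\mathcal Z$ contributes at most $CL\eta(z)h^D$ to $|\Psi\triangle\Psi'|$. This is immediate if $\eta(z)>1/(2D)$, so suppose otherwise.

Take subgradients $\nu,\nu'$ of $F,F'$ at $z$, and choose $l$ to maximize $\nu_l$. Then $\nu_l\ge1/D$. From (11) and $|F-F'|\le h$ we get $|\nu_l-\nu'_l|\le3/R_1$, so $\nu'_l\ge1/(2D)$.

Write $z=(x_0,y_0)$ with $l$ vertical, and let $\|x-x_0\|_\infty\le(R+1)h$. By (11), both $F(x,\cdot)$ and $F'(x,\cdot)$ are negative at $y_0-R_1h$ and positive at $y_0+R_1h$. Their zeros $g(x)$ and $g'(x)$ lie between these two values. Applying (11) at the zeros shows that each of $g,g'$ is within $2D\eta(z)h$ of an affine function on this range of $x$. The affine function for $g$ has slopes $-\nu_j/\nu_l\in[-1,0]$.

Lemma 4 therefore applies at each vertex of the base $x_0+[0,h]^{D-1}$. By item (a), $|g(0)-g'(0)|\le h^2$. Hence $|g-g'|\le CL\eta(z)h$ at those vertices. An affine function on a cube attains its extremes at vertices, so a bound of the same order holds on the whole base. This proves the claim for the cell, and (12) finishes the proof. ∎

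### A.3. Trees and the Proof of Theorem 1

The following inequality is similar in spirit to the comparison of rank distances in Diaconis and Graham (1977).

**Lemma 6.** Let $\Psi=\{(x,w):U(x)+V(w)\le0\}\subset[0,1]^a\times[0,1]^b$, with $U,V$ measurable, and let $\Psi'$ have the same form. Let $p_1(x)$ and $p_2(w)$ be the volumes of the sections of $\Psi$ at fixed $x$ and at fixed $w$. Then

$$|\Psi\triangle\Psi'|\le2\|p_1-p_1'\|_1+\|p_2-p_2'\|_1.$$

*Proof.* Order the points $w$ by $V(w)$, breaking ties by the first coordinate. Let $\xi(w)$ be the volume of the points preceding $w$, which is uniformly distributed on $[0,1]$. Put $\Psi''=\{(x,w):\xi(w)\le p'_1(x)\}$.

At fixed $x$, the sections of $\Psi$ and $\Psi''$ are nested up to null sets. So $|\Psi\triangle\Psi''|=\|p_1-p'_1\|_1$.

Next, $p'_1$ is a nonincreasing function of $U'$. At fixed $w$, the sections of $\Psi''$ and $\Psi'$ are therefore both preimages of lower half-lines under $U'$, and are nested. Hence

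$$|\Psi''\triangle\Psi'|=\|p_2''-p'_2\|_1\le|\Psi''\triangle\Psi|+\|p_2-p'_2\|_1.$$

The triangle inequality completes the proof. ∎

*Proof of Theorem 1.* There are finitely many trees and ways to mark their additive nodes, so fix one. We use induction on the number of internal nodes.

Suppose there is one internal node. If it is nonadditive, use (F2). If it is additive, Lemma 1 gives entropy $O(\varepsilon^{-1}\log(1/\varepsilon))$. Under convexity, take $m$ to be a large multiple of $\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$ in Lemmas 3 and 5. This gives entropy $O(\varepsilon^{-1/2}\log^{13/2}(1/\varepsilon))$. For $k\ge3$, these bounds are $O(\varepsilon^{-(k-1)/s})$.

Otherwise, choose an internal node other than the root whose children are all leaves. Let $x\in[0,1]^a$ collect these leaves, let $w\in[0,1]^b$ collect the others, and let $U(x)$ be the index of the node. Then $\Psi=\{H(U(x),w)\le0\}$, where $H$ is the nondecreasing, lower semicontinuous function computed by the rest of the tree. Define

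$$V(w)=-\max\{u\in[U(\mathbf0),U(\mathbf1)]:H(u,w)\le0\},$$

with $V(w)=1-U(\mathbf0)$ if there is no such $u$. Then $V$ is bounded and nondecreasing, and $\Psi=\{U(x)+V(w)\le0\}$.

Let $U^*$ be the left-continuous quantile function of $U$ under Lebesgue measure, with $U^*(0)=U(\mathbf0)$. Thus $U^*(p)\le t$ exactly when $\{U\le t\}$ is nonempty and has volume at least $p$. Define $V^*$ likewise. With $\xi\in[0,1]$, set

$$\Psi_1=\{(x,\xi):U(x)+V^*(\xi^b)\le0\},\qquad \Psi_2=\{(\xi,w):H(U^*(\xi^a),w)\le0\}.$$

The set $\Psi_1$ has one internal node. That node has the same degree $a+1$ as the chosen node, and is additive if the chosen node is. The set $\Psi_2$ is given by the original tree with the chosen node replaced by a leaf. Its remaining nodes keep their degrees, and additive nodes stay additive.

By the property of quantiles just stated, $(x,\xi)\in\Psi_1$ exactly when the section of $\Psi$ at $x$ is nonempty and $\xi\le p_1(x)^{1/b}$. The same description holds for $\Psi_2$ with $p_2(w)^{1/a}$. If $\Psi$ is convex, the Brunn–Minkowski inequality makes $p_1^{1/b}$ and $p_2^{1/a}$ concave on the projections of $\Psi$. So $\Psi_1$ and $\Psi_2$ are then convex.

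Finally, $|p-p'|\le b\,|p^{1/b}-p'^{1/b}|$ on $[0,1]$. Lemma 6 therefore gives

$$|\Psi\triangle\Psi'|\le2b\,|\Psi_1\triangle\Psi_1'|+a\,|\Psi_2\triangle\Psi_2'|.$$

Partition each of the two smaller classes into parts of diameter at most $\varepsilon/(2D)$, and classify $\Psi$ by the parts containing $\Psi_1$ and $\Psi_2$. The resulting parts have diameter at most $\varepsilon$, and the two entropy bounds add. ∎

### A.4. Proof of Theorem 2

*Upper bound.* Let $N^0(S)$ count the uncontaminated points outside $S$, and let $p_S=P(Z_1\notin S)$. Put

$$\xi=\sup_{S\in\mathcal S}\{np_S/2-N^0(S)-\pi(S)\}.$$

Since $Ee^{-N^0(S)}\le e^{-np_S/2}$, we have $Ee^\xi\le\sum_Se^{-\pi(S)}\le1$. Thus $E\xi\le0$.

Let $\Gamma(S)$ be the criterion in (3) minus $\kappa n|\Psi|$. We have $|N-N^0|\le n_0$, $p_S\ge c_1|\Psi\setminus S|$ and $\kappa\le c_1/4$. Hence, for all $S$ simultaneously,

$$\Gamma(S)\ge\kappa n|S\triangle\Psi|-\xi-n_0.$$

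For each fixed $S$, $E\Gamma(S)\le c_2n|S\triangle\Psi|+\pi(S)+n_0$. Because $\widehat\Psi$ minimizes $\Gamma$,

$$E|\widehat\Psi\triangle\Psi|\le\frac1\kappa\inf_{S\in\mathcal S}\left\{c_2|S\triangle\Psi|+\frac{\pi(S)+2n_0}{n}\right\}.$$

This inequality does not use A1. To obtain (4), apply Theorem 1 with $2^{-a}$ of order $\{(\log n)^\gamma/n\}^{s/(s+k-1)}$.

*Lower bound.* We use Assouad's lemma in the following form (Tsybakov 2009, chap. 2). Suppose $K$ binary switches act on disjoint regions, and each changes the target by at least $\delta$ in volume or $L_1$ distance. If changing one switch moves the law of the sample by at most $1/2$ in total variation, the minimax risk is at least $K\delta/4$.

For uniform samples from nested sets of volume at least $1/4$, the total variation condition holds when the volumes differ by at most $1/(8n)$. Such samples satisfy A2.

Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)^{k-1}$. Partition $[0,1]^{k-1}$ into cubes of side $b$ with lower corners $x^{(a)}$. For switches $\omega_a\in\{0,1\}$, put

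$$g_\omega(x)=\frac34-\frac1{8k}\sum_{j<k}(x_j+x_j^2)+c\,b^s\sum_a\omega_a\,\chi\!\left(\frac{x-x^{(a)}}b\right).\tag{13}$$

For small $c$, these functions are decreasing, take values in $[1/2,1]$, and are concave when $s=2$. The sets $\{z:z_k\le g_\omega(z_1,\dots,z_{k-1})\}$ belong to $\mathcal T_{k,s}$, since any unused coordinates can be grouped with $z_k$ in an additive node with zero components. There are $b^{-(k-1)}$ switches, each changing a volume of order $b^{s+k-1}$. Taking this volume to be a small multiple of $1/n$ gives the bound $cn^{-s/(s+k-1)}$.

For the outlier term, compare the cube with $\{z_1\le1-\epsilon\}$, where $\epsilon=n_0/(4n)$. By Markov's inequality, uniform samples from these sets can be coupled to differ in at most $n_0$ points with probability at least $3/4$. On that event, contamination can turn one sample into the other. The risk is therefore at least $c\epsilon$. ∎

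### A.5. Proof of Theorem 3

The upper bound is Theorem 2 with $k=D$. For the lower bound, let $m$ be large and even, and use the knots $a_i=\sqrt{i/m}$, $0\le i\le m$. Their spacing is at least $1/(2m)$. Let $i_j$ be the index of the knot nearest to $z_j$, with ties resolved downward.

A knot vector lies on the sphere $\|z\|^2=D/2$ exactly when $\sum_ji_j=Dm/2$. Let $\mathcal A$ be the set of knot vectors on this sphere whose indices all lie in $[m/4,3m/4]$. Its size is of order $m^{D-1}$.

Define two nondecreasing additive indices,

$$u=\sum_j(m+1)^ji_j,\qquad \tilde u=\sum_j\{(m+1)^D-(m+1)^j\}\,i_j.$$

The first determines $(i_1,\dots,i_D)$. When $\sum_ji_j=Dm/2$, the sum $u+\tilde u$ equals a constant $K$. For $S\subset\mathcal A$, let $S^*$ be the set of values of $u$ on $S$, and put

$$w=\#\{\sigma\in S^*:\sigma<u+\tfrac12\}-\#\{\sigma\in S^*:\sigma\le K-\tilde u-\tfrac12\}.$$

This is a valid additive node with children $u$ and $\tilde u$. When the nearest knot vector lies on the sphere, $w$ is the indicator that it belongs to $S$.

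For $s=1$, take

$$\Psi_S=\Big\{z:2\Big(\sum_ji_j-Dm/2\Big)+1\{w>0\}\le0\Big\}\in\mathcal R_1.$$

Each element of $S$ removes one cell, whose volume is of order $m^{-D}$.

For $s=2$, put $\delta=1/(25Dm^2)$ and $p(z)=\sum_j\max_i(2a_iz_j-a_i^2)$. Then $p(z)=\|z\|^2-\|z-a\|^2$, where $a$ is the nearest knot vector. Take

$$\Psi_S=\big\{z:2\cdot1\{\|z\|^2>D/2\}+1\{p(z)>D/2-\delta\}+1\{w>0\}\le1\big\}.$$

All nodes are additive, and each coordinate is used four times.

Suppose $\|z\|^2\le D/2$ and $p(z)>D/2-\delta$. Then $\|z-a\|<\sqrt\delta$, and

$$\big|\|a\|^2-D/2\big|\le\delta+2\sqrt{D\delta}<1/m.$$

Hence $a$ is on the sphere, and $z$ lies in the cap $\{\|z\|^2\le D/2,\ 2a\cdot z>D-\delta\}$. Conversely, every point of this cap is within $\sqrt\delta<1/(4m)$ of $a$, so $a$ is its nearest knot vector.

It follows that $\Psi_S$ is the part of the ball in the cube with the caps indexed by $S$ removed. It is an intersection of convex sets, so $\Psi_S\in\mathcal R_2$. The caps are disjoint, and each has volume of order $m^{-(D+1)}$.

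By Markov's inequality, the part of the ball in the cube has volume at least $1/3$. So $|\Psi_S|\ge1/4$ for large $m$ in both cases. Take $m^{D+s-1}$ to be a large multiple of $n$. Assouad's lemma gives a risk of order at least $m^{-s}$, that is, $n^{-s/(s+D-1)}$. ∎

### A.6. Proof of Theorem 4

Let $M$ be the expectation of $M_n$ without contamination, and let $\xi=\max_{f,f'}|M_n-M|$. Hoeffding's inequality and Theorem 1 give

$$E\xi\le C\sqrt{\log(2\#\mathcal F)/n}+2n_0/n\le C\varepsilon_n+2n_0/n.$$

Choose $f^*\in\mathcal F$ with $\|f^*-Q\|_1\le\varepsilon_n$. By A2\*, $|M(f^*,f')|\le c_2^2\varepsilon_n$ for every $f'$. Write $P_f=P(Y\le f(X)\mid X)$. Monotonicity of the conditional distribution function gives

$$M(f,f^*)\ge E|P_f-P_{f^*}|-E|P_{f^*}-\tau|\ge c_1^2\|f-Q\|_1-2c_2^2\varepsilon_n.$$

By the definition of $\widehat Q$, we have $M_n(\widehat Q,f^*)\le\max_{f'}M_n(f^*,f')$. Therefore

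$$c_1^2\|\widehat Q-Q\|_1\le3c_2^2\varepsilon_n+2\xi,$$

which proves the upper bound.

For the lower bound, take $X$ uniform and $Y=Q(X)+e$, where $e$ is independent of $X$ and normal with variance one and $\tau$-quantile zero. Then A2\* holds. Use the family (13) for $Q$, after reflecting the inputs. The Kullback–Leibler divergence between neighboring sample laws is $O(nb^{2s+k-1})$, so Assouad's lemma gives $cn^{-s/(2s+k-1)}$. The coupling argument of Section A.4, applied to $Q\equiv1$ and $Q\equiv1-n_0/(4n)$, gives $cn_0/n$. ∎
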